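# Saturation of Dirichlet location mixtures of Student's t distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dirichlet process mixtures of normals can exploit any degree of smoothness of a light-tailed density. We show that this property is lost when the kernel is Student's $t$ with a fixed number $\nu$ of degrees of freedom. Consider Dirichlet location mixtures on the line with a common scale, bounded precision, and an arbitrary base measure and scale prior. If the posterior contracts in the Hellinger metric at rate $n^{-\nu/(2\nu+2)}(\log n)^{-3/2}$, then the true density is itself such a mixture. Nothing is assumed about the true density, and the power of $n$ is sharp. For the prior of Chae and Walker, we find the contraction rate, up to logarithmic factors, at a class of analytic densities with tail index $\beta\neq\nu$. We also determine, apart from a boundary curve, the pairs $(\nu,\beta)$ for which their prior concentration theorem holds. It extends to the Cauchy density only when $\nu=1$.

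**MSC 2020 subject classifications:** Primary 62G20; secondary 62G07, 41A40.

**Keywords and phrases:** Dirichlet process, heavy tails, lower bound, mixture of Student's t distributions, posterior contraction, saturation.

## 1. Introduction

This paper asks how fast a Bayesian mixture with heavy-tailed components can learn a density. Let $X_1,\ldots,X_n$ be i.i.d. from a Lebesgue density $p_0$ on $\mathbb R$. Fix $\nu>0$, let $h(x)=c_\nu(\nu+x^2)^{-(\nu+1)/2}$ be the Student's $t$ density, and put $h_\sigma(x)=\sigma^{-1}h(x/\sigma)$. The model $\mathscr M$ consists of the densities
$$p_{F,\sigma}(x)=\int h_\sigma(x-z)\,dF(z),$$
where $\sigma>0$ and $F$ is a probability measure. Given a prior $\Pi$ on $(F,\sigma)$, we say that the posterior contracts at rate $\epsilon_n$ if $\Pi(d_H(p_0,p)\le\epsilon_n|X_1,\ldots,X_n)\to1$ in probability, where $d_H$ is the Hellinger metric.

Chae and Walker [6] studied this model as a way to fit heavy-tailed data. With an inverse gamma prior on $\sigma^2$, they proved strong consistency under a prior concentration condition with rate $\delta_n\ll n^{-1/4}$. They verified the condition for a Dirichlet process prior when $\nu>4$ and $p_0$ is a twice differentiable density with tail index above $4/3$, subject to integrability conditions. They also suggested that the Cauchy density could be covered with more work, and that additional smoothness would give better rates, as it does for normal mixtures.

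For normal kernels and light-tailed densities, suitable priors are nearly minimax at every Hölder smoothness [12, 21], and nearly parametric at analytic densities [19]. For Student kernels, Scricciolo [19] obtained a nearly parametric rate when $p_0$ belongs to the model and has a light-tailed mixing distribution. A minimax lower bound within a class of $t$ mixtures is given in [17], and [2] lists rates for infinite Cauchy mixtures as an open problem. Later developments of [6] concern Wasserstein metrics [5] and consistency of normal mixtures [3].

The tail of a kernel is known to matter in other problems. It affects the Kullback–Leibler loss of kernel estimators [11] and posterior inference on the tail index [13]. Upper bounds showing a cost of heavy-tailed designs in regression with normal mixtures are in [16]. We know of no published lower bound on the contraction rate of Student mixtures outside the model.

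Our main result is such a bound, valid at every density outside the model. For Dirichlet priors with bounded precision,
$$\text{contraction at rate } n^{-\nu/(2\nu+2)}(\log n)^{-3/2}\quad\text{implies}\quad p_0\in\mathscr M .$$
Up to logarithms, the barrier is $n^{-1/4}$ for the Cauchy kernel and $n^{-2/5}$ for $\nu=4$. It cannot be avoided by smoothness of $p_0$, by a choice of its tails, or by tuning the base measure and the scale prior. In approximation theory, a statement of this form is called a saturation theorem [7].

Section 2 presents the result and the two inequalities behind it. Section 3 shows that it is sharp and determines how far the prior concentration theorem of [6] extends. Section 4 discusses limitations, and Section 5 contains the proofs.

### Notation

The measure with density $p$ is $P$, and $Pg=\int g\,dP$. We write $d_V(p,q)=\|p-q\|_1$ and $d_H(p,q)=\|\sqrt p-\sqrt q\|_2$, also for nonnegative functions that are not normalized. For densities, $d_H^2\le d_V\le2d_H$. Let
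$$\mathcal K(\delta)=\big\{p:P_0\log(p_0/p)\le\delta^2,\ P_0\log^2(p_0/p)\le\delta^2\big\},$$
which is contained in the Hellinger ball of radius $\delta$ about $p_0$. The Dirichlet process with precision $a$ and mean $G$ is $\mathrm{DP}(a,G)$. For $s>0$ put $w_s(x)=(1+|x|)^{-s-1}$. The relation $a_n\ll b_n$ means $a_n/b_n\to0$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ may depend on $\nu$, $p_0$ and fixed hyperparameters.

## 2. Main results

Let $\mathcal D(\bar a)$ be the class of priors under which $(\sigma,a,G)$ has an arbitrary joint distribution with $0<a\le\bar a$, and $F\sim\mathrm{DP}(a,G)$ given $(\sigma,a,G)$. Define
$$\omega_n(p_0,\epsilon)=\sup_{\Pi\in\mathcal D(n\epsilon^2)}\ \sup_{x_1,\ldots,x_n}\Pi\big(d_H(p_0,p)\le\epsilon\,\big|\,x_1,\ldots,x_n\big),$$
where the inner supremum is over samples with finite marginal likelihood. A bound on $\omega_n$ therefore also covers hyperparameters chosen using $n$, the data, or $p_0$ itself.

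We measure the complexity of a mixture by its *effective dimension*
$$D(F,\sigma)=\int\frac{\int h_\sigma^2(x-z)\,dF(z)}{p_{F,\sigma}(x)}\,dx\in[1,\infty].$$
This is one plus the $\chi^2$ mutual information between an observation and its latent location, a quantity used in [10] to study smoothed empirical measures. If $F$ has $k$ atoms, then $D(F,\sigma)\le k$, since each weighted component is at most $p_{F,\sigma}$.

Even when the latent locations are known, the Dirichlet weights remain random. Their fluctuations move the density by a squared Hellinger distance of order $D/n$. A concentrated posterior must therefore supply an approximation of small effective dimension.

**Theorem 2.1.** *Suppose that $n\epsilon^2\ge1$ and $\omega_n(p_0,\epsilon)>\alpha>0$. Then there is a pair $(Q,\sigma)$ with*
$$D(Q,\sigma)\le Cn\epsilon^2\qquad\text{and}\qquad d_H(p_0,p_{Q,\sigma})\le C\epsilon,$$
*where $C$ depends only on $\alpha$.*

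The second inequality uses the polynomial tail of the kernel. Far from the important atoms of $F$, the mixture is proportional to $\sigma^\nu$. If the effective dimension is $k$, this remote region has mass at least of order $k^{-\nu}$. The scale can thus be read off from the density.

**Theorem 2.2.** *If $\sigma'\le\sigma$ and $D(F,\sigma)\vee D(F',\sigma')\le k<\infty$, then*
$$1-\frac{\sigma'}{\sigma}\le C\big\{k^\nu d_H^2(p_{F,\sigma},p_{F',\sigma'})\big\}^{1/(2\nu+3)},$$
*where $C$ depends only on $\nu$.*

To approach a density outside $\mathscr M$, the scale has to tend to zero. By the two theorems, a fast contraction rate prevents this.

**Theorem 2.3.** *Let $\epsilon_n=n^{-\nu/(2\nu+2)}(\log n)^{-3/2}$. For every density $p_0\notin\mathscr M$,*
$$\liminf_{n\to\infty}\omega_n(p_0,\epsilon_n)=0 .$$
*In particular, if $\Pi\in\mathcal D(\bar a)$ for some $\bar a<\infty$ and its posterior contracts at rate $\epsilon_n$, then $p_0\in\mathscr M$.*

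Every member of $\mathscr M$ is infinitely differentiable and bounded below by a multiple of $w_\nu$. The theorem therefore applies, for example, to normal densities, to compactly supported densities, and to densities of finite smoothness with any tails.

## 3. Illustrations

For $r>0$, let $\Pi_r$ be the prior under which $\sigma^r$ is inverse gamma with shape $a_1$ and scale $a_2$, and independently $F\sim\mathrm{DP}(a,G)$ with $G$ standard Cauchy. The prior of [6, Theorem 3.5] is $\Pi_2$.

### 3.1. Densities with polynomial tails

For $\beta>0$, consider the conditions
$$P_0(|x|>t)\lesssim t^{-\beta}\quad\text{for large }t,\tag{3.1}$$
$$p_0(x)\asymp|x|^{-\beta-1}\quad\text{for large }|x|.\tag{3.2}$$
Put $m=\nu\wedge\beta$ and $\rho=(1/\nu-1/\beta)\vee0$. Under these conditions we obtain lower bounds along the whole sequence, with no logarithmic loss.

**Theorem 3.1.**

(i) *Suppose that (3.2) holds with $\beta\ne\nu$. If $n^{-1/2}\le\epsilon_n\ll n^{-m/(2m+2)}$, then $\omega_n(p_0,\epsilon_n)\to0$.*

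(ii) *Suppose that (3.1) holds with $\beta>\nu$, and fix $\bar a$. If $\epsilon_n\ll n^{-1/(2+\rho)}$, then $\Pi(d_V(p_0,p)\le\epsilon_n|x_1,\ldots,x_n)\to0$, uniformly over $\Pi\in\mathcal D(\bar a)$ and over samples.*

Part (ii) shows that a polynomial loss also occurs in total variation. For a matching Hellinger upper bound, assume that for some $b\geq 1$,
$$p_0\asymp w_\beta\qquad\text{and}\qquad|p_0^{(j)}|\le(bj)^jp_0\quad\text{for all }j\ge1.\tag{3.3}$$
The Student's $t$ density with $\beta$ degrees of freedom is an example; see (5.4).

**Theorem 3.2.** *Suppose that (3.3) holds with $\beta\ne\nu$, and let*
$$\lambda=\max\Big\{\frac1\nu,\ \frac1\beta,\ r\Big(\frac1\nu-\frac1\beta\Big)\Big\}.$$
*There is a constant $C$ such that, in probability,*
$$\Pi_r\Big((\log n)^{-C}\le n^{1/(2+2\lambda)}d_H(p_0,p)\le(\log n)^C\,\Big|\,X_1,\ldots,X_n\Big)\to1 .$$

For $r\le1$, the rate is $n^{-m/(2m+2)}$ up to logarithms, so it is set by the heavier of the two tails. Taking $\beta>\nu$ gives a density outside $\mathscr M$ at which the power of $n$ in Theorem 2.3 is attained. The prior $\Pi_2$ attains this power when $\nu<\beta\le2\nu$, and is polynomially slower when $\beta>2\nu$.

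### 3.2. The two exceptions

Theorem 2.3 excludes the densities in $\mathscr M$, and it asserts only a limit inferior. Both qualifications are needed. Part (i) below is a version, for the present prior, of a result in [19].

**Theorem 3.3.** *Consider the prior $\Pi_r$.*

(i) *If $p_0=p_{F_0,\sigma_0}$ with $F_0$ compactly supported, then the posterior contracts at rate $n^{-1/2}\log^2n$.*

(ii) *In the space of all densities with the metric $d_V$, there is a residual set, disjoint from $\mathscr M$, at each point of which the posterior contracts at rate $n^{-1/2}\log^2n$ along a subsequence.*

### 3.3. The prior concentration condition

The condition used in [6] is
$$\Pi_2(\mathcal K(\delta_n))\ge e^{-n\delta_n^2}\ \text{ for all large }n,\text{ for some }\delta_n\ll n^{-1/4}.\tag{3.4}$$
Let $\mathscr P_\beta$ be the class of bounded, twice continuously differentiable densities that satisfy (3.1), $P_0(p_0''/p_0)^2<\infty$ and $P_0(p_0'/p_0)^4<\infty$. Under such assumptions, [6, Theorem 3.5] gives (3.4) for $\nu>4$ and $\beta>4/3$.

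**Theorem 3.4.**

(i) *If $\nu>2$ and $1/\beta+1/(\nu\wedge4)<1$, then (3.4) holds for every $p_0\in\mathscr P_\beta$.*

(ii) *If $\nu\le2$ or $1/\beta+1/(\nu\wedge4)>1$, then (3.4) fails for some $p_0\in\mathscr P_\beta$.*

(iii) *For the standard Cauchy density $p_0$, (3.4) holds if and only if $\nu=1$.*

Thus the threshold $4/3$ cannot be lowered. The requirement $\nu>4$ can be relaxed to $\nu>2$ when $\beta\ge2$, and no further. The extension to the Cauchy density suggested in [6] is false in the range $\nu>4$ considered there. This is a failure of the sufficient condition (3.4) only: by Theorem 3.2, the posterior is still consistent at the Cauchy density.

## 4. Discussion

The proof of Theorem 2.3 uses three features of the prior: all components share one scale, $\nu$ is fixed, and the precision is at most $n\epsilon_n^2$. We make no claim about location-scale mixtures or priors on $\nu$. Our results suggest that these are the modifications to consider when fitting heavy tails, since in Theorem 3.2 lowering $\nu$ never improves the exponent.

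We have not determined the optimal logarithmic factor in Theorem 2.3, whether the bound in Theorem 3.1(ii) is attained, or what happens on the curve $1/\beta+1/(\nu\wedge4)=1$, $\nu>2$, in Theorem 3.4.

## 5. Proofs

We first collect some elementary facts. We have $h\asymp w_\nu$, and $h(x+t)\asymp h(x)$ for $|t|\le1$. Since one of $|y|$ and $|x-y|$ is at least $|x|/2$,
$$w_s*w_t\lesssim w_{s\wedge t}.\tag{5.1}$$
The triangle inequality in $L^2$ and the symmetry of $h$ give, for bounded $g\ge0$,
$$\big|\sqrt{Pg}-\sqrt{P'g}\big|\le\|g\|_\infty^{1/2}d_H(p,p'),\qquad F(|z|>t)\le2P_{F,\sigma}(|x|>t).\tag{5.2}$$
Since $h'(x)$ and $xh'(x)$ are integrable,
$$\|h_\sigma(\cdot-z)-h_{\sigma'}(\cdot-z')\|_1\lesssim|z-z'|/\sigma+|\log(\sigma/\sigma')|.\tag{5.3}$$
Finally, $|\nu+\zeta^2|\ge(\nu+x^2)/4$ for complex $\zeta$ within distance $\sqrt\nu/2$ of a real $x$. Cauchy's estimate then gives
$$|h^{(j)}|\le C(2/\sqrt\nu)^jj!\,h\qquad(j\ge1).\tag{5.4}$$

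### 5.1. Proof of Theorem 2.1

Choose a prior in $\mathcal D(n\epsilon^2)$ and a sample for which the ball has posterior mass above $\alpha$. By [1, 14], the posterior is a mixture of laws under which $\sigma$ is fixed and $F$ is a Dirichlet process with parameter measure $aG+\sum_{i=1}^n\delta_{z_i}$. At least one of these laws gives the ball probability above $\alpha$. Under that law we may write
$$F=\frac{E_0F_0+\sum_{i=1}^nE_i\delta_{z_i}}{E_0+\sum_{i=1}^nE_i},$$
where $E_1,\ldots,E_n$ are standard exponential, $E_0$ is gamma with shape $a$ and unit scale, $F_0\sim\mathrm{DP}(a,G)$, and all are independent. Put
$$Q=\frac1n\sum_{i=1}^n\delta_{z_i},\qquad q=p_{Q,\sigma},\qquad\bar E=\frac1n\sum_{i=1}^nE_i,\qquad Y(x)=\frac1n\sum_{i=1}^nE_ih_\sigma(x-z_i).$$
Then
$$(\bar E+E_0/n)\,p_{F,\sigma}=Y+(E_0/n)\,p_{F_0,\sigma}.\tag{5.5}$$
Hence $d_H(p_{F,\sigma},Y)\le|\bar E-1|+2\sqrt{E_0/n}$, which has mean at most $3\epsilon$. By Markov's inequality, the event $B=\{d_H(p_0,Y)\le7\epsilon/\alpha\}$ has probability at least $\alpha/2$.

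For fixed $x$, the variable $Y(x)$ has mean $q(x)$ and variance
$$s^2(x)=n^{-1}\int h_\sigma^2(x-z)\,dQ(z)\le q^2(x).$$
Its density is a convolution of exponential densities, and is therefore log-concave. A log-concave density on $\mathbb R$ with variance $s^2$ is bounded by $1/s$ [15, Lemma 5.5]. This bound and Markov's inequality give
$$\Pr\big(|Y(x)-p_0(x)|\le\alpha s(x)/16\big)\le\alpha/8,\qquad\Pr\big(Y(x)>8q(x)/\alpha\big)\le\alpha/8.\tag{5.6}$$

With $y=|Y(x)-p_0(x)|$, we have $\{\sqrt{Y(x)}-\sqrt{p_0(x)}\}^2\ge y^2/\{4(Y(x)+y)\}$, and the right side increases in $y$. Outside the two events in (5.6) it is at least $c\alpha^3s^2(x)/q(x)$, with $c$ universal. The part of $B$ outside these events has probability at least $\alpha/4$. Integrating over $x$,
$$\frac{49\epsilon^2}{\alpha^2}\ge\mathrm E\big[d_H^2(p_0,Y)1_B\big]\ge\frac{c\alpha^4}4\int\frac{s^2}q=\frac{c\alpha^4}4\,\frac{D(Q,\sigma)}n .$$
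This is the first assertion.

Also $\mathrm E\,d_H^2(Y,q)\le\int s^2/q=D(Q,\sigma)/n$. Some outcome in $B$ therefore has $d_H^2(Y,q)\le2D(Q,\sigma)/(n\alpha)$, and the triangle inequality gives the second assertion. □

### 5.2. Proof of Theorem 2.2

Constants in this subsection depend only on $\nu$.

**Lemma 5.1.** *Let $D(F,\sigma)<\infty$ and $0<\theta\le1/2$. There is a union $S$ of at most $CD(F,\sigma)/\theta$ intervals of length $\sigma$ such that*
$$\int_Sh_\sigma(x-z)\,dF(z)\ge(1-\theta)\,p_{F,\sigma}(x)\quad\text{for every }x.\tag{5.7}$$
*In particular, $F(S)\ge1-\theta$.*

*Proof.* Since $D$ is invariant under rescaling of the line, take $\sigma=1$. Write $p=p_{F,1}$ and $I_j=[j,j+1)$. For $x\in I_j$ we have $p(x)\asymp P(I_j)$ and $\int h^2(x-z)\,dF(z)\ge h(1)^2F(I_j)$. Thus
$$\sum_j\frac{F(I_j)}{P(I_j)}\lesssim D(F,1).$$
Let $S$ be the union of the $I_j$ with $F(I_j)>\theta'P(I_j)$. There are at most $CD(F,1)/\theta'$ of them. Summing over the other intervals and using (5.1),
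$$\int_{S^c}h(x-z)\,dF(z)\lesssim\theta'(h*p)(x)=\theta'(h*h*F)(x)\lesssim\theta'p(x).$$
Take $\theta'$ to be a small multiple of $\theta$. □

*Proof of Theorem 2.2.* Rescale so that $\sigma=1$ and $\sigma'=\tau\le1$. Denote the two mixtures by $p$ and $p'$, and put $d=d_H(p,p')$. Let $0<\theta\le\theta_0$, where $\theta_0\le1/2$ is a small constant.

Let $S$ be the union of the two sets given by Lemma 5.1. It is covered by $N\lesssim k/\theta$ unit intervals, and (5.7) holds with this $S$ for both mixtures. Put $\ell=\theta^{-1/\nu}$ and $L=\ell/\theta$, and define
$$A=\{x:\operatorname{dist}(x,S)>L\},\qquad g(z)=1_{\{\operatorname{dist}(z,S)\le\ell\}}\;c_\nu\int_A|x-z|^{-\nu-1}dx .$$
If $g(z)>0$ and $x\in A$, then $|x-z|>L-\ell\ge\ell\ge1$. Hence $g\lesssim1$. The complement of $A$ has length at most $3NL$, so $A$ occupies at least a quarter of $[z-2NL,z+2NL]$. Therefore
$$g(z)\gtrsim(NL)^{-\nu}\gtrsim k^{-\nu}\theta^{2\nu+1}\qquad(z\in S).\tag{5.8}$$

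We claim that, uniformly over $z\in S$ and $0<t\le1$,
$$\int_Ah_t(x-z)\,dx=t^\nu g(z)\{1+O(\theta)\},\qquad\int g(z+y)h_t(y)\,dy=g(z)\{1+O(\theta)\}.\tag{5.9}$$
The first relation holds because $h_t(y)=c_\nu t^\nu|y|^{-\nu-1}\{1+O(L^{-2})\}$ for $|y|>L$.

For the second, consider $|y|\le\ell$. Then $|x-z-y|/|x-z|\in[1-\theta,1+\theta]$ for all $x\in A$, so $g(z+y)=g(z)\{1+O(\theta)\}$. This range of $y$ has $h_t$-mass $1-O(\ell^{-\nu})=1-O(\theta)$. The remaining range contributes at most a constant times
$$\int_A\int_{\{|y|>\ell,\ |x-z-y|>\ell\}}|y|^{-\nu-1}|x-z-y|^{-\nu-1}dy\,dx\lesssim\ell^{-\nu}\int_A|x-z|^{-\nu-1}dx\lesssim\theta g(z),$$
because one of $|y|$ and $|x-z-y|$ is at least $|x-z|/2$. This proves (5.9).

Let $M=\int_Sg\,dF$ and $M'=\int_Sg\,dF'$. By (5.7) and (5.9), the following hold up to factors $1+O(\theta)$:
$$P(A)=M,\qquad Pg=M,\qquad P'(A)=\tau^\nu M',\qquad P'g=M'.$$
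Apply (5.2) to $g$ and to $1_A$. For small $\theta_0$, this gives $\sqrt M\lesssim\sqrt{M'}+d$ and
$$(1-\tau^{\nu/2})\sqrt{M'}\lesssim\theta\sqrt M+\theta\sqrt{M'}+d\lesssim\theta\sqrt{M'}+d .$$
Since $F'(S)\ge1/2$, (5.8) yields
$$1-\tau\lesssim1-\tau^{\nu/2}\lesssim\theta+d\,k^{\nu/2}\theta^{-\nu-1/2}.$$
Take $\theta=(k^\nu d^2)^{1/(2\nu+3)}$, or let $\theta\downarrow0$ if $d=0$. If this value exceeds $\theta_0$, the assertion is trivial. □

### 5.3. Proof of Theorem 2.3

We compare approximations along a dyadic sequence, as in the classical inverse theorems of Bernstein [7]. Suppose that $\omega_n(p_0,\epsilon_n)>\alpha>0$ for all large $n$. Let $(Q_j,\sigma_j)$ be given by Theorem 2.1 for $n=2^j$. For this $n$, the mixtures with indices $j$ and $j+1$ have effective dimensions $O(n\epsilon_n^2)$, and their Hellinger distance is $O(\epsilon_n)$. By Theorem 2.2,
$$1-\frac{\sigma_j\wedge\sigma_{j+1}}{\sigma_j\vee\sigma_{j+1}}\lesssim\big(n^\nu\epsilon_n^{2\nu+2}\big)^{1/(2\nu+3)}\asymp j^{-(3\nu+3)/(2\nu+3)}.$$
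The right side is summable. Hence $\sum_j|\log(\sigma_{j+1}/\sigma_j)|<\infty$, and $\sigma_j\to\sigma_0$ for some $\sigma_0\in(0,\infty)$.

By (5.3), $p_{Q_j,\sigma_0}\to p_0$ in $L^1$. By (5.2), the sequence $(Q_j)$ is tight. Along a subsequence it converges weakly to a probability measure $F_0$, and then $p_{Q_j,\sigma_0}\to p_{F_0,\sigma_0}$ pointwise. Thus $p_0=p_{F_0,\sigma_0}$ almost everywhere, a contradiction. The last assertion of the theorem follows because $n\epsilon_n^2\to\infty$. □

### 5.4. Proof of Theorem 3.1

**Lemma 5.2.** *Let $d_H^2(p_0,p_{F,\sigma})\le\xi$, with $\xi$ sufficiently small.*

(i) *Under (3.1), $\sigma\lesssim\xi^\rho$.*

(ii) *Under (3.2) with $\beta\ne\nu$, $D(F,\sigma)\gtrsim\xi^{-1/\beta}/\sigma$.*

*Proof.* Write $p=p_{F,\sigma}$.

(i) By (5.2), some fixed bounded interval has $P$-mass at least $1/4$. Since $p\le h(0)/\sigma$, we get $\sigma\lesssim1$. Let $R=\xi^{-1/\beta}$. As $h$ is symmetric and unimodal,
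$$(\sigma/R)^\nu\lesssim\int_{|x|>R}h_\sigma\le P(|x|>R)\le2P_0(|x|>R)+2\xi\lesssim\xi .$$
Hence also $\sigma\lesssim\xi^{1/\nu-1/\beta}$.

(ii) Assume that $D(F,\sigma)<\infty$. Let $t=\kappa\xi^{-1/\beta}$, where $\kappa\in(0,1)$ will be fixed below. Until then, constants do not depend on $\kappa$. For small $\xi$,
$$\xi=\kappa^\beta t^{-\beta},\qquad(\sigma/t)^\nu\lesssim\kappa^{|\beta-\nu|}t^{-\beta},\qquad F(|z|>t)\lesssim t^{-\beta}.$$
The middle bound follows from (i) if $\beta>\nu$, and from $\sigma\lesssim1$ and $t\ge1/\kappa$ if $\beta<\nu$. The last bound follows from (5.2).

Take $S$ from Lemma 5.1 with $\theta=1/2$. It consists of $N\lesssim D(F,\sigma)$ intervals. Let
$$A=\{x\in[2t,4t]:\operatorname{dist}(x,S)>\sigma/\kappa\}.$$
Splitting (5.7) according to whether $|z|>t$, we obtain $P(A)\lesssim\kappa^\nu F(|z|>t)+(\sigma/t)^\nu$. Therefore
$$P_0(A)\le2P(A)+2\xi\lesssim(\kappa^\nu+\kappa^{|\beta-\nu|}+\kappa^\beta)\,t^{-\beta}.$$
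If $3N\sigma/\kappa\le t$, then $A$ has length at least $t$, and (3.2) gives $P_0(A)\gtrsim t^{-\beta}$. This is impossible for a small fixed $\kappa$. Hence $N>\kappa t/(3\sigma)$. □

*Proof of Theorem 3.1.* (i) Suppose that $\omega_n(p_0,\epsilon_n)>\alpha>0$ along a subsequence. Since $\rho+1/\beta=1/m$, Theorem 2.1 and Lemma 5.2 give $\epsilon_n^{-2/m}\lesssim n\epsilon_n^2$ along it. This contradicts $\epsilon_n\ll n^{-m/(2m+2)}$.

(ii) We may assume that $\epsilon_n\ge n^{-1/2}$. Suppose that, along a subsequence, some prior and sample give the ball mass above $\alpha>0$. We use the notation of Section 5.1 and let constants depend on $\alpha$ and $\bar a$.

By (5.5), $\mathrm E\,d_V(p_{F,\sigma},Y)\le n^{-1/2}+2\bar a/n$. Thus an event $B=\{d_V(p_0,Y)\le C\epsilon_n\}$ has probability at least $\alpha/2$. The first bound in (5.6) gives $\mathrm E[|Y(x)-p_0(x)|1_B]\gtrsim s(x)$, so $\int s\lesssim\epsilon_n$. Since $\mathrm E\,d_V(Y,q)\le\int s$, we also get $d_V(p_0,q)\lesssim\epsilon_n$. By Lemma 5.2(i), $\sigma\lesssim\epsilon_n^\rho$.

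Partition the line into intervals $I_j$ of length $\sigma$, and let $U$ be the union of those with $Q(I_j)>M\sigma$. Its length is at most $1/M$, and
$$h(1)Q(U)\le\int_Uq\le P_0(U)+C\epsilon_n .$$
By absolute continuity of $P_0$, we can fix $M$ so that $Q(U)\le1/2$ for large $n$. Then
$$\sqrt n\,\epsilon_n\gtrsim\sqrt n\int s\ge h(1)\sum_j\sqrt{Q(I_j)}\ge\frac{h(1)}{2\sqrt{M\sigma}}\gtrsim\epsilon_n^{-\rho/2},$$
which contradicts $\epsilon_n\ll n^{-1/(2+\rho)}$. □

### 5.5. Proof of Theorem 3.2

We use the representation $F=\sum_jW_j\delta_{Z_j}$ of [20], where $W_j=V_j\prod_{i<j}(1-V_i)$ and the variables $V_j\sim\mathrm{Beta}(1,a)$ and $Z_j\sim G$ are independent. Since $-\log\sum_{j>k}W_j$ is gamma with shape $k$ and rate $a$,
$$\Pi_r\Big(\sum_{j>k}W_j>\xi\Big)\le\Big(\frac{ea\log\xi^{-1}}k\Big)^k.\tag{5.10}$$

**Lemma 5.3.** *Suppose that (3.2) holds with $\beta\ne\nu$. Let $\gamma\ge0$ be such that $d_H^2(p_0,p_{F,\sigma})\le\xi$ implies $\sigma\lesssim\xi^\gamma$ for small $\xi$. Then, for small $\xi$,*
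$$-\log\Pi_r\big(d_H^2(p_0,p)\le\xi\big)\gtrsim\xi^{-\max\{\gamma+1/\beta,\ r\gamma\}}.$$

*Proof.* Suppose that $d_H^2(p_0,p_{F,\sigma})\le\xi$ and $\sum_{j>k}W_j\le\xi$. Moving this remaining mass to $Z_1$ gives a measure $F'$ with at most $k$ atoms and $d_H^2(p_0,p_{F',\sigma})\le6\xi$. By Lemma 5.2(ii),
$$k\ge D(F',\sigma)\ge c\xi^{-\gamma-1/\beta}.$$
For $k=\lfloor c\xi^{-\gamma-1/\beta}/2\rfloor$, the ball is therefore contained in the event in (5.10), whose probability is at most $e^{-k}$. If $\gamma>0$, we also have $\Pi_r(\sigma\le C\xi^\gamma)\le\exp(-c\xi^{-r\gamma})$. □

The next two lemmas adapt standard arguments: moment matching and summability of square roots of prior masses [9, 22], a stick-breaking sieve [21], and truncation of the likelihood ratio [23].

**Lemma 5.4.** *Let $p_0$ be bounded and satisfy (3.1), and fix $M\geq 1$. Suppose that $\xi$ is small, $R\ge1$ and $\xi^M\le\sigma_*\le R\le\xi^{-M}$. If $d_H^2(p_0,p_{F_*,\sigma_*})\le M\xi$ for some $F_*$ on $[-R,R]$, then*
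$$-\log\Pi_r\big(\mathcal K(C\sqrt\xi\log\xi^{-1})\big)\lesssim(R/\sigma_*)\log^2\xi^{-1}+\sigma_*^{-r}.$$

*Proof.* Divide $[-R,R]$ into $O(R/\sigma_*)$ intervals of length at most $\sqrt\nu\,\sigma_*/2$, and put $J=\lceil\log_2\xi^{-1}\rceil$. By Carathéodory's theorem, the restriction of $F_*$ to each interval can be replaced by a measure on its closure with at most $J$ atoms and the same moments of orders $0,\ldots,J-1$. Taylor expansion about the midpoints and (5.4) bound the total $L^1$ error by $C2^{-J}$. We may thus assume, after enlarging $M$, that $F_*=\sum_{j\le N}u_j\delta_{z_j}$ with $u_j>0$ and $N\lesssim(R/\sigma_*)\log\xi^{-1}$.

Put $v_j=u_j/(u_j+\cdots+u_N)$ and consider the event
$$\sigma_*\le\sigma\le(1+\xi)\sigma_*,\qquad|Z_j-z_j|\le\xi\sigma_*,\qquad|V_j-v_j|\le\xi/N^2\quad(j\le N).$$
The constraint on $\sigma$ has probability at least $\xi^Ce^{-a_2\sigma_*^{-r}}$, and each of the other $2N$ constraints has probability at least $\xi^C$. The event therefore has the required prior mass. On it, $\sum_{j\le N}|W_j-u_j|\le\xi$, so (5.3) gives $d_H^2(p_0,p)\lesssim\xi$ for $p=p_{F,\sigma}$.

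On this event we also have $F[-2R,2R]\ge1/2$, and hence $p\ge\xi^Cw_\nu$. With $\Lambda=p_0/p$ and $s=\beta/(2\nu+2)$, this gives $P\Lambda^{1+s}\le\xi^{-C}$. The two quantities defining $\mathcal K$ are
$$P(\Lambda\log\Lambda-\Lambda+1)\qquad\text{and}\qquad P(\Lambda\log^2\Lambda).$$
For large $T$, both integrands are $\lesssim(\sqrt\Lambda-1)^2\log^2T$ on $\{\Lambda\le T\}$, and $\lesssim T^{-s/2}\Lambda^{1+s}$ on $\{\Lambda>T\}$. Taking $T$ to be a large power of $\xi^{-1}$ bounds both quantities by $C\xi\log^2\xi^{-1}$. □

**Lemma 5.5.** *Suppose that $n\delta_n^2\ge\log^2n$, $\delta_n^2\log n\to0$ and $\Pi_r(\mathcal K(\delta_n))\ge e^{-n\delta_n^2}$. Then sets of prior mass $O(e^{-4n\delta_n^2})$ have posterior mass tending to zero in probability, and the posterior contracts at rate $C\delta_n\sqrt{\log n}$.*

*Proof.* Write $L_i(B)=\int_B\prod_{l\le i}(p/p_0)(X_l)\,d\Pi_r$. By [8, Lemma 8.1], the value of $L_n$ on the whole parameter space is at least $e^{-3n\delta_n^2}$ on an event $\Omega_n$ of probability at least $1-1/(n\delta_n^2)$. Since $\mathrm EL_n(B)\le\Pi_r(B)$, the first assertion follows.

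Put $k=\lceil n\delta_n^2\rceil$. By the first assertion and (5.10), it suffices to work on the set
$$\sum_{j>k}W_j\le1/n,\qquad\max_{j\le k}|Z_j|\le e^n,\qquad n^{-1/r}\le\sigma\le e^n .$$
Partition it using grids of mesh $1/(nk)$ for $W_1,\ldots,W_k$, mesh $n^{-1-1/r}$ for $Z_1,\ldots,Z_k$, and mesh $1/n$ for $\log\sigma$. By (5.3), each cell has $d_V$-diameter $O(1/n)$. The location intervals $I$ satisfy $\sum_I\sqrt{G(I)}\le n^C$, because $\int_{-e^n}^{e^n}(1+z^2)^{-1/2}dz=O(n)$. Hence the cells $B$ satisfy $\sum_B\sqrt{\Pi_r(B)}\le n^{Ck}$.

Let $\epsilon=M\delta_n\sqrt{\log n}$, and let $B$ be a cell of positive prior mass containing a density at Hellinger distance above $2\epsilon$ from $p_0$. For large $n$, every mixture of densities in $B$ is at distance above $\epsilon$. The ratio $L_{i+1}(B)/L_i(B)$ equals $(\bar p/p_0)(X_{i+1})$ for such a mixture $\bar p$, determined by $X_1,\ldots,X_i$. Successive conditioning gives
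$$\mathrm E\sqrt{L_n(B)}\le(1-\epsilon^2/2)^n\sqrt{\Pi_r(B)}.$$
A probability is at most its square root. The expected posterior mass of all these cells, on $\Omega_n$, is therefore at most $\exp(3n\delta_n^2/2+Ck\log n-n\epsilon^2/2)$. This tends to zero for large $M$. □

We next use the iterated bias correction of [18, 12], with a weight that records the tails of both $h$ and $p_0$.

**Lemma 5.6.** *Assume (3.3). For small $\xi$ and $R=\xi^{-1/\beta}$, there are $\sigma\asymp\xi^\rho(\log\xi^{-1})^{-(\nu+2)/\nu}$ and $F$ on $[-R,R]$ such that $d_V(p_0,p_{F,\sigma})\lesssim\xi$.*

*Proof.* Let $w=w_\beta+\xi^{\nu\rho}w_\nu$ and $\|g\|_w=\sup|g|/w$. Direct calculation and (5.1) give
$$w\asymp p_0\ \text{ on }[-R,R],\qquad\int_{|x|>R}w\lesssim\xi,\qquad\xi^{\nu\rho}\,w_\nu*w\lesssim w.\tag{5.11}$$
For $0<\tau\le1$, put $\sigma=\xi^\rho\tau^{(\nu+2)/\nu}$ and
$$\Delta g(x)=\int\{g(x)-g(x-y)\}h_\sigma(y)\,dy .$$
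If $|y|\le\tau$, then $|g(x)-g(x-y)|\lesssim\tau\|g'\|_ww(x)$. If $|y|>\tau$, then
$$h_\sigma(y)\lesssim\sigma^\nu\tau^{-\nu-1}w_\nu(y)=\tau\xi^{\nu\rho}w_\nu(y).$$
With (5.11), these bounds give $\|\Delta g\|_w\lesssim\tau(\|g\|_w+\|g'\|_w)$. Since $\Delta$ commutes with differentiation, (3.3) implies
$$\|\Delta^jp_0\|_w\le(C_1\tau j)^j\qquad(j\ge1)$$
for a constant $C_1\ge1$.

Take $J=\lceil\log\xi^{-1}\rceil$ and $\tau=\kappa/(C_1J)$, with $\kappa\le1/e$ a small constant. The function $f=\sum_{j=0}^{J-1}\Delta^jp_0$ has integral one and satisfies $|f-p_0|\le2\kappa w$. By (5.11), it is nonnegative on $[-R,R]$, and $\int_{|x|>R}|f|\lesssim\xi$. Moreover, $h_\sigma*f=p_0-\Delta^Jp_0$ and $\|\Delta^Jp_0\|_1\lesssim\kappa^J\le\xi$. Let $F$ have density proportional to $f1_{[-R,R]}$. □

*Proof of Theorem 3.2.* Note that $\lambda=\max\{\rho+1/\beta,r\rho\}$. Put $\xi=n^{-1/(1+\lambda)}$, so that $\xi^{-\lambda}=n\xi$. By Lemmas 5.4 and 5.6, the hypotheses of Lemma 5.5 hold with $\delta_n=\sqrt\xi(\log n)^{C_2}$ for some $C_2$. This proves the upper bound.

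For the lower bound we compare prior masses, as in [4]. By Lemma 5.2(i) and Lemma 5.3 with $\gamma=\rho$,
$$\Pi_r\big(d_H^2(p_0,p)\le\xi(\log n)^{-C_3}\big)\le\exp\{-cn\xi(\log n)^{\lambda C_3}\}\le e^{-4n\delta_n^2}$$
for large $C_3$ and large $n$. The first assertion of Lemma 5.5 completes the proof. □

### 5.6. Proof of Theorem 3.3

(i) Apply Lemma 5.4 with $(F_*,\sigma_*)=(F_0,\sigma_0)$, a fixed $R$ and $\xi=1/n$. The hypotheses of Lemma 5.5 then hold with $\delta_n=Cn^{-1/2}\log n$. This gives the rate $Cn^{-1/2}(\log n)^{3/2}$, which is faster than claimed.

(ii) Let $\psi_n(p_0)$ be the expectation under $p_0$ of
$$\Pi_r\big(d_H(p_0,p)<n^{-1/2}\log^2n\,\big|\,X_1,\ldots,X_n\big).$$
The ball is open, and $P_0^n$ depends continuously on $p_0$ in total variation. By Fatou's lemma, $\psi_n$ is lower semicontinuous. Hence $U_N=\bigcup_{n\ge N}\{\psi_n>1-1/N\}$ is open. It contains the densities in (i), so it is dense.

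Thus $\bigcap_NU_N$ is residual, and $\limsup_n\psi_n=1$ on it. Finally, $\mathscr M$ is contained in the union of the closed, nowhere dense sets $\{p:p\le M\text{ a.e.}\}$, $M\in\mathbb N$. Removing this union leaves a residual set. □

### 5.7. Proof of Theorem 3.4

(i) Choose $s$ with $2<s<\nu\wedge4$ and $1/\beta+1/s<1$. We first show that
$$d_H^2(p_0,h_\sigma*p_0)\lesssim\sigma^s,\tag{5.12}$$
by a truncated form of the argument in [9, Lemma 4].

Let $U$ have density $h_\sigma$ and let $Y=U1_{\{|U|\le1\}}$. Both $\Pr(U\ne Y)$ and $\mathrm EY^4$ are at most $\mathrm E|U|^s\lesssim\sigma^s$. For $\eta>0$ and $0\le t\le1$, put $q_t(x)=\eta+\mathrm Ep_0(x+tY)$. With dots denoting derivatives in $t$, symmetry gives $\dot q_0=0$, and
$$\partial_t^2\sqrt{q_t}=\frac{\ddot q_t}{2q_t^{1/2}}-\frac{\dot q_t^2}{4q_t^{3/2}}.$$
By the Cauchy–Schwarz and Hölder inequalities,
$$\int\Big(\frac{\ddot q_t^2}{q_t}+\frac{\dot q_t^4}{q_t^3}\Big)\le\mathrm EY^4\int\Big(\frac{(p_0'')^2}{p_0+\eta}+\frac{(p_0')^4}{(p_0+\eta)^3}\Big)\lesssim\sigma^s .$$
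The bound is uniform in $\eta$, since $p_0'=p_0''=0$ almost everywhere on $\{p_0=0\}$. Taylor's formula now gives $\|\sqrt{q_1}-\sqrt{q_0}\|_2^2\lesssim\sigma^s$. Let $\eta\downarrow0$ using Fatou's lemma. Replacing $Y$ by $U$ costs $O(\sigma^s)$ in $L^1$, which proves (5.12).

Apply Lemma 5.4 with $\sigma_*=\xi^{1/s}$, $R=\xi^{-1/\beta}$, and $F_*$ equal to $P_0$ conditioned on $[-R,R]$. Its bound is $O(\xi^{-\lambda'}\log^2\xi^{-1})$, where $\lambda'=\max\{1/\beta+1/s,2/s\}<1$. Taking $\xi=n^{-1/(1+\lambda')}$ gives (3.4) with $\delta_n=C\sqrt\xi\log n$.

(ii) It suffices to find $p_0\in\mathscr P_\beta$ such that, for small $\xi$,
$$-\log\Pi_2\big(d_H^2(p_0,p)\le\xi\big)\gtrsim\xi^{-1}.\tag{5.13}$$
Indeed, the inequality in (3.4) then forces $n\delta_n^2\gtrsim\delta_n^{-2}$. Let $g$ be the Student's $t$ density with $\beta'$ degrees of freedom, where $\beta'>\beta$ is close to $\beta$ and $\beta'\ne\nu$.

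*Case 1: $\nu\le2$ or $1/\beta+1/\nu>1$.* Take $p_0\propto\chi^4g$, where $\chi$ is smooth, takes values in $[0,1]$, vanishes on $[-1,1]$ and equals one outside $[-2,2]$. Since $|p_0'|\lesssim\chi^3g$ and $|p_0''|\lesssim\chi^2g$, we have $p_0\in\mathscr P_\beta$.

Suppose that $d_H^2(p_0,p_{F,\sigma})\le\xi$ with $\xi$ small. By Lemma 5.2(i) and (5.2), $\sigma\lesssim1$ and $F$ gives mass at least $1/2$ to a fixed bounded interval. Hence
$$\sigma^\nu\lesssim P_{F,\sigma}[-1,1]\le\xi .$$
Lemma 5.3 applies with $\gamma=1/\nu$. Its exponent $\max\{1/\nu+1/\beta',2/\nu\}$ is at least one, so (5.13) holds.

*Case 2: $1/\beta+1/4>1$.* Take
$$p_0(x)\propto g(x)\Big\{1+\sum_{j\ge1}b_j\cos(2^jx)\Big\},\qquad b_j=4^{-j}j^{-2}.$$
The expression in braces lies in $[2/3,4/3]$ and has two bounded continuous derivatives. Thus $p_0\in\mathscr P_\beta$. The characteristic function of $g$ is nonnegative, because $g$ is a scale mixture of centered normals. Hence $\hat p_0(2^j)\ge b_j/3$.

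Suppose that $d_H^2(p_0,p_{F,\sigma})\le\xi$, and let $j$ be the largest index with $b_j\ge9\sqrt\xi$. Then $2^{-j}\lesssim\xi^{1/4}\log\xi^{-1}$, and
$$|\hat h(2^j\sigma)|\ge|\hat p_{F,\sigma}(2^j)|\ge b_j/3-2\sqrt\xi\ge\sqrt\xi .$$
For every fixed $J$, (5.4) gives $|\hat h(t)|\le C_J|t|^{-J}$, so $\sigma\lesssim2^{-j}\xi^{-1/(2J)}$. Lemma 5.3 therefore applies with any $\gamma<1/4$. Choosing $\gamma$ and $\beta'$ with $\gamma+1/\beta'\ge1$ gives (5.13).

(iii) The Cauchy density satisfies (3.2) with $\beta=1$. If $\nu\ne1$, Lemma 5.3 with $\gamma=0$ gives (5.13). If $\nu=1$, then $p_0=h$, and the proof of Theorem 3.3(i) gives (3.4) with $\delta_n=Cn^{-1/2}\log n$. □
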